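# A distributed two-sided bound on the loading margin of radial AC networks with forward flows or a uniform R/X ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a balanced radial AC network with constant-power buses is from voltage collapse under proportional load growth. Each bus evaluates one number from the first two derivatives of its own voltage magnitude with respect to the substation voltage, and our index $\Lambda$ is the largest of these numbers. At every operating point on the branch that starts from the flat solution, the loading margin $\mu$ satisfies $1/18\le\mu\Lambda\le2$ if every line supplies a nonnegative net active and reactive demand, whatever the R/X ratios. It satisfies $1/3\le\mu\Lambda\le 2$ if the R/X ratio is uniform, whatever the generation. If both conditions hold, then $1/2\le\mu\Lambda\le2$, and these constants are optimal. Under the first condition, $k+1$ local derivatives give the margin with relative error $O(1/k)$. All constants are independent of the size, topology and loading of the network.

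## 1. Introduction

An operator who monitors the voltage stability of a feeder wants to know how much more load it can carry. Continuation power flow answers this question, but it needs a complete model and a sequence of power flow solutions (Ajjarapu and Christy, 1992). Explicit solvability conditions (Bolognani and Zampieri, 2016; Cui and Sun, 2019) and insolvability certificates (Molzahn et al., 2013) also need the model, and each bounds the margin from one side.

Indices based on measurements are easier to deploy. Examples are the Thévenin index of Vu et al. (1999) and the sensitivity indices that Simpson-Porco and Bullo (2016) compute by distributed algorithms. For radial networks, Aolaritei et al. (2016, 2018) approximate the normalized log-determinant of the branch flow Jacobian by an average of local terms, and bound the error when power flows away from the substation. Their bound compares two indices. It does not convert either of them into a margin, and Section 5 shows that the value of the index alone cannot be so converted.

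Other methods extrapolate the margin from the present operating point, using second-order information (Chiang et al., 1997; Berizzi et al., 1998) or series and Padé approximants (Zheng et al., 2026). We know of no two-sided error bound for them that is uniform over AC networks. Such a bound has to cover laterals that compete to collapse first, and nearly critical feeders that supply other nearly critical feeders.

In this paper we prove one for balanced radial networks with series lines, constant-power buses and proportional loading. Let $v_j$ be the squared voltage magnitude at bus $j$, as a function of the squared substation voltage. We show that

$$\Lambda=\max_j\Big(2\,\frac{v_j'}{v_j}-\frac{v_j''}{v_j'}\Big)$$

determines the remaining margin within a universal factor, however small that margin is. The factor is 36 for forward flows with arbitrary R/X ratios, 6 for a uniform R/X ratio with arbitrary generation, and exactly 4 when both conditions hold. For forward flows we then reduce the factor to $1+\varepsilon$, using $O(1/\varepsilon)$ derivatives at each bus. The formulas involve no impedances, phase angles or topology.

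Several ingredients come from earlier work. Monotone voltage responses in radial networks were established by Dvijotham et al. (2017) for uniform R/X ratios, and by Dai (2026) under sign conditions. Treating a line as a continuum follows Wang et al. (2012). Our upper bound uses the Koebe principle for maps with a signed Schwarzian derivative (de Melo and van Strien, 1993). Second-order solvability tests that are tight up to a constant, including the constant 4, are known for semilinear equations (Brezis and Cabré, 1998; Kalton and Verbitsky, 1999). Those results treat a pointwise nonlinearity and a symmetric kernel, as in a DC network with loads. An AC feeder with unequal R/X ratios lacks this structure, and our main technical step is an inequality that replaces it (Lemma 5).

Section 2 introduces the model and Section 3 characterizes the loading margin. Section 4 defines the index and proves the bounds. Section 5 discusses sharpness and compares the index with the determinant.

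## 2. Distribution network model

Let $G=(N,E)$ be a tree on $N=\{0,\dots,n\}$, directed away from the substation $0$, and let $\delta(j)$ be the set of children of bus $j$. Bus $j\ne0$ has a fixed net complex demand $s_j$. The line $(i,j)\in E$ has impedance $z_j=r_j+\mathbf jx_j\neq0$ with $r_j,x_j\ge0$, squared current $\ell_j$, and receiving-end power $S_j$. We identify $\mathbb C$ with $\mathbb R^2$ and write $a\cdot b=\operatorname{Re}(a\bar b)$.

### 2.1 Branch flow model

For each $(i,j)\in E$, the equations of Baran and Wu (1989) read

$$
\begin{aligned}
S_j&=s_j+\sum_{k\in\delta(j)}(S_k+z_k\ell_k),\\
v_i&=v_j+2z_j\cdot S_j+|z_j|^2\ell_j,\\
v_j\ell_j&=|S_j|^2 .
\end{aligned}\tag{1}
$$

Given $v_0$, the first two equations make $S$ and $v$ affine in $\ell$. The derivative of $(v_j\ell_j-|S_j|^2)_j$ with respect to $\ell$ is the *reduced Jacobian* $\varphi'$ of Aolaritei et al. (2016).

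**Assumption.** At least one of the following conditions holds.

- **(FF)** *Forward flows.* For each $j\ne0$, the total demand of the subtree rooted at $j$ has nonnegative real and imaginary parts.
- **(UR)** *Uniform ratio.* All impedances have the same argument.

Condition (FF) includes all networks with nonnegative active and reactive demands. Condition (UR) places no restriction on the demands.

We write $Z\succeq0$ if $Z$ lies in the closed first quadrant, when working under (FF), or on the ray containing the impedances, when working under (UR). In both cases two such vectors have a nonnegative scalar product. Since $S_j$ is the total demand of a subtree plus its losses, (FF) gives $S_j\succeq0$. Under (UR), every variation of $S_j$ at fixed demands is parallel to the impedances.

### 2.2 Equations along a line

Fix a line $(i,j)$ and drop its index. For $\rho\in[0,1]$, running from $j$ to $i$, set

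$$S(\rho)=S_j+\rho z\ell,\qquad v(\rho)=v_j+2\rho\,z\cdot S_j+\rho^2|z|^2\ell .$$

Then $v\ell=|S|^2$ along the whole line.

Consider a smooth family of solutions with fixed demands and parameter $t$. Dots denote derivatives in $t$. Suppose that $v>0$ and $\dot v<0$ along the line, and define

$$
\chi=-\dot v,\qquad \beta=\frac{\chi}{v},\qquad \kappa=\frac{\dot\chi}{\chi},\qquad \sigma=\dot\kappa-\frac{\kappa^2}{2},
$$
$$
U=\dot S,\qquad H=\dot U-\kappa U,\qquad K=\dot H-2\kappa H,\qquad W=U+\beta S .
$$

Here $\sigma$ is the Schwarzian derivative of $v$, and $\dot\beta=\beta(\kappa+\beta)$.

The vectors $U,H,K$ equal $\chi^k\,d^kS/d(-v)^k$ for $k=1,2,3$, so their signs do not depend on the choice of $t$. They are also *additive at buses*: their value at the receiving end of a line is the sum of their values at the sending ends of the lines that it feeds. In particular, they vanish at leaves.

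Finally, let $D=v\,\partial_\rho$ and $\mathcal LZ=2z\,(S\cdot Z)+2U\,(z\cdot Z)/\beta$.

**Lemma 1.** *The quantity $|W|^2=|U|^2+\chi\dot\ell$ is constant along the line, and*

$$v\dot\ell=2S\cdot U+\beta|S|^2,\qquad v\ddot\ell=2S\cdot\ddot S+\kappa\beta|S|^2+2|W|^2,\tag{2}$$

$$D\chi=-2v\,z\cdot U,\quad D\beta=-2z\cdot W,\quad D\kappa=-\frac{2z\cdot H}{\beta},\quad D\sigma=-\frac{2z\cdot K}{\beta},\tag{3}$$

$$
\begin{aligned}
DU&=2z(S\cdot U)+z\beta|S|^2,\\
DH&=\mathcal LH+2z|W|^2,\\
DK&=\mathcal LK+6z\big(W\cdot H+\beta|W|^2\big)+6H(z\cdot H)/\beta .
\end{aligned}\tag{4}
$$

*Proof.* Differentiating $v\ell=|S|^2$ once gives the first formula in (2), and hence $|W|^2=|U|^2+\chi\dot\ell$. Differentiating again gives the second formula.

We have $\partial_\rho v=2z\cdot S$, $\partial_\rho U=z\dot\ell$ and $\partial_\rho\chi=-2z\cdot U$. These show that $|W|^2$ is constant, and they give $D\chi$, $D\beta$ and $DU$. From $\partial_\rho\dot\chi=-2z\cdot\ddot S$ we get $\partial_\rho\kappa=-2z\cdot H/\chi$. Differentiating this in $t$ gives $\partial_\rho\sigma=-2z\cdot K/\chi$. The formula for $DH$ follows from $DH=zv(\ddot\ell-\kappa\dot\ell)-U\,D\kappa$.

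For $DK$, use $D\dot H=(DH)^{\cdot}+\beta DH$ together with

$$\dot W=H+(\kappa+\beta)W,\qquad \dot{\mathcal L}H+\beta\mathcal LH=2z(W\cdot H)+2H(z\cdot H)/\beta .$$

This gives

$$D\dot H=\mathcal L\dot H+6z(W\cdot H)+(4\kappa+6\beta)z|W|^2+2H(z\cdot H)/\beta,$$

and it remains to subtract $2D(\kappa H)$. $\square$

We use the comparison principle for linear differential inequalities in the following form. If $Z$ is absolutely continuous, $Z(0)\succeq0$ and $DZ\succeq CZ$, then $Z\succeq0$ along the line. Under (FF), $C$ may be any continuous matrix with nonnegative entries. Under (UR), with $Z$ parallel to $z$, it may be any continuous scalar.

**Lemma 2.** *If $U,H,K\succeq0$ at $\rho=0$, then $U,H,K\succeq0$ along the line.*

*Proof.* Apply the comparison principle to the three equations in (4), in order. Under (FF), all coefficients and forcing terms are nonnegative. Under (UR), the equations are scalar and only the last forcing term needs attention. It equals

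$$\frac{6z}{\beta}\big(|H|^2+\beta\,W\cdot H+\beta^2|W|^2\big)\succeq0.\qquad\square$$

## 3. Characterization of the loading margin

**Definition** (Loading margin). Set $v_0=1$ and replace the demands by $\lambda s$. Starting from the flat solution at $\lambda=0$, continue the solution while the voltages are positive and $\det\varphi'\ne0$. Let $[0,\lambda^*)$ be the maximal interval obtained. We assume $\lambda^*>1$ and take the solution at $\lambda=1$ as the operating point. Its *loading margin* is

$$\mu=1-1/\lambda^*\in(0,1].$$

Thus $\mu$ is the fraction of the loadability limit that is still unused.

Equations (1) are invariant under a common scaling of $v,\ell,S,s$. Multiplying the demands by $\lambda$ is therefore equivalent to keeping them fixed and setting $v_0=1/\lambda$. From now on the demands are fixed and

$$v_0=1-t .$$

**Theorem 3.** *Under (FF) or (UR), the operating point belongs to an analytic family of solutions, defined for $t<\mu$, with the following properties.*

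*i) At every point of every line, $v>0$, $\chi>0$ and $U,H,K\succeq0$. The functions $\chi,\kappa,\sigma$ are nondecreasing away from the substation, where they equal $1,0,0$.*

*ii) $\det\varphi'=\prod_{(i,j)\in E}v_j\,\chi_i/\chi_j$.*

*iii) $\max_j\beta_j\to\infty$ as $t\uparrow\mu$.*

*Proof.* We work from the leaves upward. For each bus $j$ we construct $c_j\ge0$ and an analytic family of solutions of its subtree, parametrized by $v_j\in(c_j,\infty)$. Throughout the subtree we require $v>0$, $dv/dv_j\ge1$ and $U,H,K\succeq0$. We also require the currents to vanish as $v_j\to\infty$. For a leaf, take $c_j=0$.

Suppose that this is done for $j$, and let $i$ be its parent. Write $y=v_j$ and $\omega=z_j\overline{S_j(y)}/y$. The voltage along $(i,j)$ is $g_\rho(y)=y|1+\rho\omega|^2$, and

$$g_\rho'=1-\rho^2|\omega|^2+2\rho\big(z_j+\rho|z_j|^2S_j/y\big)\cdot S_j' .$$

For large $y$, the function $S_j$ is bounded, monotone and convex in the order $\succeq$. Hence $S_j'\to0$, $\omega\to0$ and $g_\rho'\to1$ uniformly in $\rho$. Let $(d_j,\infty)\subseteq(c_j,\infty)$ be the largest half-line on which $|\omega|<1$ and $g_\rho'>0$ for all $\rho$.

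On this half-line Lemma 2 applies with parameter $-y$, and (3) gives $g_1'\le g'_\rho\le1$. Moreover,

$$g_1'\le1-|\omega|^2 .$$

Under (FF) this follows from $S_j\succeq0$ and $-S_j'\succeq0$. Under (UR) it follows from $-S_j'\succeq0$ and $1+\operatorname{Re}\omega>0$. Consequently, if $d_j>c_j$ then $g_1'(d_j)=0$, since otherwise the half-line could be enlarged.

The map $g_1$ is an increasing bijection from $(d_j,\infty)$ onto some $(e_j,\infty)$ with $e_j\ge0$. Set $c_i=\max_{j\in\delta(i)}e_j$ and invert these maps. Additivity at bus $i$ completes the induction. With (3), this proves i) for $v_0>c_0$.

For ii), take the Jacobian of the pairs

$$\big(v_j\ell_j-|S_j|^2,\ \ v_j+2z_j\cdot S_j+|z_j|^2\ell_j-v_i\big)$$

with respect to the pairs $(\ell_j,v_j)$. The voltage equations are unit triangular in $v$, so its determinant is $\det\varphi'$. Eliminate the pairs from the leaves upward. The pivot block at bus $j$ is

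$$\begin{pmatrix}v_j&\ell_j-2S_j\cdot S_j'\\ |z_j|^2&1+2z_j\cdot S_j'\end{pmatrix},$$

with determinant $v_jg_1'(v_j)=v_j\chi_i/\chi_j$.

Now let $v_0\downarrow c_0$. For some child $j$ of the root, $v_j\downarrow d_j$. Either $g_1'(v_j)\to0$, or $v_j\downarrow c_j$ and we repeat the argument at $j$. Thus some ratio $\chi_i/\chi_j$ tends to zero, or some leaf voltage does. All these ratios are at most one, all $\chi_j\ge1$, and the voltages are bounded above. Hence $\det\varphi'\to0$ and $\max_j\beta_j\to\infty$.

Finally, divide the family by $v_0$. It tends to the flat solution as $v_0\to\infty$ and is regular for $v_0>c_0$, so it is the branch in the definition. Therefore $\lambda^*=1/c_0$ and $\mu=1-c_0$. $\square$

## 4. Voltage stability analysis

In this section we first define the index. We then bound the margin from above and from below, and finally refine the estimate with higher derivatives.

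### 4.1 Voltage stability index

Let $m_j=1/v_j$, and define

$$\Lambda_j=\frac{\ddot m_j}{\dot m_j}=\kappa_j+2\beta_j,\qquad \Lambda=\max_{j\in N}\Lambda_j,\qquad B=\max_{j\in N}\beta_j .$$

This is the index of the introduction. In the bounds on $\mu$, these quantities are evaluated at the operating point $t=0$. Since $\kappa_j\ge0$, we have $B\le\Lambda/2$.

**Remark** (Distributed computation). The number $\Lambda_j$ depends only on the response of $v_j$ to the substation voltage, so $\Lambda$ requires a single maximum consensus. Alternatively, suppose that each bus measures its state and knows its incident impedances. The recursion in Theorem 3 then gives the derivatives without perturbing the network. One upward sweep passes the derivatives of $S_j(v_j)$, and one downward sweep passes those of $v_j(v_0)$. For derivatives up to order $k$, each message contains $O(k)$ real numbers.

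### 4.2 Upper bound on the margin

**Lemma 4.** *Under (FF) or (UR), each $\Lambda_j(t)$ is increasing, and $\Lambda_j(t)\le2/(\mu-t)$ for $t<\mu$.*

*Proof.* By Theorem 3, $\Lambda_j>0$ and

$$\dot\Lambda_j=\sigma_j+\tfrac12\kappa_j^2+2\beta_j(\kappa_j+\beta_j)=\sigma_j+\tfrac12\Lambda_j^2\ge\tfrac12\Lambda_j^2 .$$

Thus $1/\Lambda_j$ decreases at rate at least $1/2$, and it stays positive up to $\mu$. $\square$

Any single bus can therefore certify an upper bound on the margin of the whole network.

### 4.3 Lower bound on the margin

We must now exclude a collapse that no bus anticipates. This requires an upper bound on third derivatives. Fix $t<\mu$ and a real number $M$, and set

$$A=3(M-\kappa)H-K .$$

The vector $A$ is additive at buses, and Lemma 1 gives

$$DA=\mathcal LA+6z\big[(M-\kappa-\beta)|W|^2-W\cdot H\big].\tag{5}$$

The next lemma treats unequal R/X ratios. Active flows cause reactive losses and vice versa, and these losses are squared again on every line further upstream. We control this accumulation with an auxiliary vector $\Gamma$, each component of which grows only where the corresponding component of $U$ is dominant.

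**Lemma 5.** *Under (FF), if $M\ge\kappa_j+18\beta_j$ at every bus, then $A\succeq0$ on every line.*

*Proof.* Here $W\succeq0$, so by (3) both $\kappa$ and $\beta$ are nonincreasing toward the substation. Hence $M-\kappa\ge18\beta$ at every point. A line with $\ell=0$ feeds a subtree without demands, on which $A=0$, and we discard such subtrees. On the remaining lines $\ell>0$, and $\dot\ell>0$ by (2). Write

$$S=(P,Q),\qquad U=(\xi,\eta),\qquad \beta S=(X,Y).$$

All six components are nonnegative.

*Step 1: the auxiliary vector.* For a point on a line, let $\int_\downarrow$ denote integration in $\rho$ over everything downstream of that point, summed over lines. Define $\Gamma=(\Gamma_P,\Gamma_Q)$ by

$$\Gamma_P=\int_\downarrow r\,\mathbf 1_{\{2\xi>3\eta\}}\frac{\dot\ell^2}{\ell},\qquad \Gamma_Q=\int_\downarrow x\,\mathbf 1_{\{2\eta>3\xi\}}\frac{\dot\ell^2}{\ell}.$$

The positive part $(\xi-\frac32\eta)_+$ vanishes at leaves and is subadditive at buses. Its $\rho$-derivative is at most $r\,\mathbf 1_{\{2\xi>3\eta\}}\dot\ell$ almost everywhere. Therefore

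$$(\xi-\tfrac32\eta)_+\le\int_\downarrow r\,\mathbf 1_{\{2\xi>3\eta\}}\dot\ell .$$

Condition (FF) gives $\int_\downarrow r\ell\le P$. By the Cauchy–Schwarz inequality and symmetry,

$$P\,\Gamma_P\ge(\xi-\tfrac32\eta)_+^2,\qquad Q\,\Gamma_Q\ge(\eta-\tfrac32\xi)_+^2 .\tag{6}$$

Also, $v\dot\ell=S\cdot(2U+\beta S)$ and $v\ell=|S|^2$, so

$$D\Gamma_Q\le x\,\mathbf 1_{\{2\eta>3\xi\}}\big[(2\xi+X)^2+(2\eta+Y)^2\big].\tag{7}$$

*Step 2: an inequality that propagates.* We claim that

$$F=(M-10\beta)U-\ddot S-2\Gamma\succeq0 .$$

This vector vanishes at leaves and is additive at buses. Along a line, (2) and (3) give

$$D(F+2\Gamma)=z\Big[2S\cdot(F+2\Gamma)+(M-\kappa-10\beta)\beta|S|^2-2|W|^2\Big]+20(z\cdot W)U .$$

Take the second component, and use $M-\kappa-10\beta\ge8\beta$, $z\cdot W\ge x(\eta+Y)$, (6) and (7). We obtain $DF_Q\ge x(2S\cdot F+R)$, where

$$
\begin{aligned}
R={}&4(\xi-\tfrac32\eta)_+^2+6X^2-4X\xi-2\xi^2+6Y^2+16Y\eta+18\eta^2\\
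&-2\cdot\mathbf 1_{\{2\eta>3\xi\}}\big[(2\xi+X)^2+(2\eta+Y)^2\big].
\end{aligned}
$$

If $2\eta\le3\xi$, then $6X^2-4X\xi\ge-\frac23\xi^2$ gives

$$R\ge4(\xi-\tfrac32\eta)_+^2+18\eta^2-\tfrac83\xi^2\ge0 .$$

The last inequality is Cauchy–Schwarz applied to $\xi\le(\xi-\frac32\eta)_+ +\frac32\eta$, since $\frac14+\frac{(3/2)^2}{18}=\frac38$.

If $2\eta>3\xi$, then

$$R\ge(2X-3\xi)^2+4Y^2+8Y\eta+10\eta^2-19\xi^2\ge0 .$$

The first component is symmetric. Hence $DF\succeq2z(S\cdot F)$ almost everywhere, and the comparison principle proves the claim from the leaves upward.

*Step 3: conclusion.* The claim gives

$$H=\ddot S-\kappa U\preceq(M-\kappa-10\beta)U\preceq(M-\kappa-\beta)W .$$

So the bracket in (5) is nonnegative, and the comparison principle gives $A\succeq0$. $\square$

With reverse flows, the bracket in (5) need not have a sign. For a uniform ratio, however, the equation can be integrated exactly.

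**Lemma 6.** *Under (UR), if $M\ge\kappa_j+\beta_i+\beta_j$ for every $(i,j)\in E$, then $A\succeq0$ at both ends of every line.*

*Proof.* For $Z$ parallel to $z$ we have $\mathcal LZ=2(z\cdot W)Z/\beta$, and hence $D(\beta Z)=\beta(DZ-\mathcal LZ)$. Applying this to $H$ and $A$ gives

$$D(\beta A-3\beta^2H)=6z\,\beta\,(M-\kappa-2\beta)|W|^2 .$$

For $m=1/v$ we have $\dot m=\beta/v$ and $\ddot m=(\kappa+2\beta)\dot m$. Since $|W|^2$ is constant along the line,

$$\big[\beta(A-3\beta H)\big]_{\rho=0}^{\rho=1}=6z|W|^2(MI-\dot I),\qquad I=\int_0^1\frac{\chi}{v^2}\,d\rho>0 .\tag{8}$$

Let $u=z\cdot U(0)$, so that $\chi(\rho)=\chi_j-2\rho u-\rho^2|z|^2\dot\ell$. As $U(0)$ is parallel to $z$, equation (2) reads $|z|^2v_j\dot\ell=2u\,z\cdot S_j+|z|^2\chi_j\ell$. Direct differentiation then shows that

$$\partial_\rho\,\frac{\rho(\chi_j-\rho u)}{v_j\,v(\rho)}=\frac{\chi}{v^2}.$$

Thus $I=(\chi_j-u)/(v_iv_j)$, and

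$$\dot I=(\kappa_j+\beta_i+\beta_j)I-\frac{z\cdot H(0)}{v_iv_j}\le MI .$$

By (8), the inequality $A-3\beta H\succeq0$ passes from the receiving end of a line to its sending end. It holds at leaves and is additive at buses. Since $H\succeq0$, the lemma follows. $\square$

We can now state the main result.

**Theorem 7.** *Consider a radial network described by (1), at an operating point as in Section 3. Then*

$$\frac{c}{\Lambda}\ \le\ \frac1{2\Lambda+\gamma B}\ \le\ \mu\ \le\ \frac2\Lambda ,\tag{9}$$

*with the following constants.*

| Condition | $\gamma$ | $c$ |
|---|---|---|
| (FF), arbitrary R/X ratios | 32 | 1/18 |
| (UR), arbitrary generation | 2 | 1/3 |
| (FF) and (UR) | 0 | 1/2 |

*Proof.* The upper bound is Lemma 4. For the lower bound, define

$$M(t)=\max_{j\in N}(\kappa_j+18\beta_j)\ \text{ under (FF)},\qquad M(t)=\max_{(i,j)\in E}(\kappa_j+\beta_i+\beta_j)\ \text{ under (UR)}.$$

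If both conditions hold, use the second definition.

Fix $t$, let $M=M(t)$, and put $\alpha=3M\kappa-\dot\kappa-\kappa^2$. The operator $3M\,d^2/dt^2-d^3/dt^3$ maps $-v$ to $\alpha\chi$ and $S$ to $A+\alpha U$. Apply it to

$$v_i-v_j=z\cdot\big(S(0)+S(1)\big).$$

The first derivative of this identity gives $\chi_j-z\cdot U(0)=\chi_i+z\cdot U(1)>0$. We obtain

$$(\alpha_j-\alpha_i)\big(\chi_i+z\cdot U(1)\big)=z\cdot\big(A(0)+A(1)\big)\ge0$$

by Lemma 5 or Lemma 6. Since $\alpha_0=0$, every bus satisfies

$$\dot\kappa_j\le3M\kappa_j-\kappa_j^2 .$$

Each term in the maximum defining $M$ has the form $\kappa_j+b$, with $b=18\beta_j$ or $b=\beta_i+\beta_j$. In both cases $\dot b\le b(\kappa_j+b)$, because $\dot\beta=\beta(\kappa+\beta)$ and $\kappa_i\le\kappa_j$. For a term that attains the maximum,

$$\dot\kappa_j+\dot b\le3M\kappa_j-\kappa_j^2+(M-\kappa_j)M=2M^2-(M-\kappa_j)^2 .$$

The function $M$ is locally Lipschitz, so $\dot M\le2M^2$ almost everywhere. Thus $1/M$ decreases at rate at most 2. By Theorem 3 iii), $1/M\to0$ as $t\uparrow\mu$. Therefore

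$$\mu-t\ge\frac1{2M(t)} .$$

Under (FF), $M\le\Lambda+16B$. Under (UR), $M\le\Lambda+B$. Under both, $\beta_i\le\beta_j$ on every line, so $M\le\Lambda$. Setting $t=0$ and using $B\le\Lambda/2$ proves (9). $\square$

The proof shows more generally that

$$\frac{c}{\mu-t}\le\Lambda(t)\le\frac2{\mu-t}\qquad\text{for all }t<\mu .\tag{10}$$

**Remark** (Behavior near collapse). Fix a network whose voltages stay bounded away from zero as $t\uparrow\mu$. Each $v_j$ is concave in $t$, so $\chi_j(t)(\mu-t)\le v_j(t)-v_j(\mu^-)\to0$. With (10), this gives $B/\Lambda\to0$. The ratio of $2/\Lambda$ to $1/(2\Lambda+\gamma B)$ therefore tends to 4 in all three cases.

The derivatives can be replaced by three exact voltage readings. These are taken while raising the substation voltage, which moves the network away from collapse.

**Corollary 8.** *In the setting of Theorem 7, let $h>0$ and let $m_j^{[k]}$ be the value of $1/v_j$ at $v_0=1+kh$. Define*

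$$\widehat\Lambda=\max_j\ \frac1h\ln\frac{m_j^{[0]}-m_j^{[1]}}{m_j^{[1]}-m_j^{[2]}} .$$

*Then $c/\widehat\Lambda-2h\le\mu\le2/\widehat\Lambda$.*

*Proof.* We have $\dot m_j(t)/\dot m_j(t-h)=\exp\int_{t-h}^t\Lambda_j$, and $\Lambda_j$ is increasing. Integrating over $t\in[-h,0]$ gives $\Lambda(-2h)\le\widehat\Lambda\le\Lambda(0)$. Now apply (10) at $t=-2h$ and at $t=0$. $\square$

If current magnitudes are also measured, there is a lower bound with constant $1/2$ for all R/X ratios. The larger of this bound and the one in (9) can then be used.

**Proposition 9.** *Under (FF) with $s\ne0$, let $\Lambda_\ell=\max\ddot\ell_j/\dot\ell_j$, taken over the lines with $\ell_j>0$. Then $\mu\ge1/(2\Lambda_\ell)$.*

*Proof.* Discard the subtrees without demands. Differentiating $v_j\ell_j-|S_j|^2=0$ three times gives, componentwise,

$$\varphi'\dot\ell=\ell,\qquad\varphi'\ddot\ell=2|W|^2,\qquad\varphi'\dddot\ell=3\big(|W|^2\big)^{\cdot}.$$

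The off-diagonal entries of $\varphi'$ are nonpositive, and $\ell,\dot\ell>0$. Hence $\varphi'$ is a nonsingular M-matrix and has a nonnegative inverse.

The components of $\dot S_j$ and the numbers $\chi_j-1$ are fixed nonnegative combinations of the entries of $\dot\ell$. So $\ddot S_j\preceq\Lambda_\ell\dot S_j$ and $\dot\chi_j\le\Lambda_\ell\chi_j$. Since $|W|^2=|\dot S|^2+\chi\dot\ell$, it follows that $(|W|^2)^\cdot\le2\Lambda_\ell|W|^2$. Therefore $\dddot\ell\le3\Lambda_\ell\ddot\ell$, and $\dot\Lambda_\ell\le2\Lambda_\ell^2$ almost everywhere.

If $\mu<1/(2\Lambda_\ell(0))$, then $\Lambda_\ell$, and hence $\dot\ell$, would be bounded on $[0,\mu)$. But (2) gives $\beta_0\le\beta_j\le\dot\ell_j/\ell_j(0)$ there, contradicting Theorem 3 iii). $\square$

### 4.4 Arbitrary relative accuracy

Under (FF), higher derivatives at the same operating point close the gap in (9). Let $f_{jk}$ be the Taylor polynomial of degree $k$ of $\dot m_j$ at $t=0$, and set

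$$\mu_k=\min_{j\in N}\ \inf_{t\ge0}\Big(t+\frac{2f_{jk}(t)}{\dot f_{jk}(t)}\Big).$$

Each bus evaluates its term from $k+1$ derivatives of its own voltage. For $k=1$ we recover $\mu_1=2/\Lambda$.

**Theorem 10.** *Under (FF), for every $k\ge1$,*

$$\mu\le\mu_k\le\Big(1+\frac{1440}{k}\Big)\mu .$$

*Proof.* We first show that all derivatives of $m_j$ are nonnegative. Put $\tau_j=-v_j$. Suppose that both components of $S_j$, and all their derivatives in $\tau_j$, are nonnegative, as they are at a leaf. The same then holds for $\ell_j=|S_j|^2/(-\tau_j)$ and for the drop $\Delta_j=2z_j\cdot S_j+|z_j|^2\ell_j$. By Theorem 3,

$$\frac{d\tau_j}{d\tau_i}=\frac1{1-\Delta_j'(\tau_j)}>0 .$$

Repeated differentiation shows that all derivatives of $\tau_j$ in $\tau_i$ are nonnegative, so the property passes to the parent bus. Composing along the path from the root proves the assertion.

By Bernstein's theorem, a function that is nonnegative with all its derivatives on $[0,\mu)$ equals its Taylor series there (Widder, 1941, Chapter IV). Hence $\dot m_j(t)=\sum_p b_pt^p$ on $[0,\mu)$, with $b_p\ge0$ and $b_0,b_1>0$. For $0<t<\mu$, let $\nu$ be a random integer with $\Pr(\nu=p)$ proportional to $b_pt^p$. Then

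$$\mathbb E\nu=t\Lambda_j(t),\qquad \mathbb E[\nu\mid\nu\le k]=t\,\dot f_{jk}(t)/f_{jk}(t).$$

Conditioning on $\nu\le k$ cannot increase the mean. By Lemma 4, this gives $t+2f_{jk}/\dot f_{jk}\ge\mu$ for $0\le t<\mu$. The same inequality is trivial for $t\ge\mu$. Hence $\mu_k\ge\mu$.

For $k<20$, the choice $t=0$ and Theorem 7 give $\mu_k\le36\mu$, which suffices. For $k\ge20$, put $L=k/20$ and $t=\mu L/(L+1)$, so that $\mu-t=t/L$. By (10), some bus $j$ has $\mathbb E\nu\ge L/18$.

Let $t_1=(t+\mu)/2=t\,(1+\frac1{2L})$. Integrating Lemma 4 gives $\dot m_j(t_1)\le4\dot m_j(t)$. Since $(1+\frac1{2L})^L\ge\frac32$,

$$\mathbb E\big[(3/2)^{\nu/L}\big]\le\mathbb E\big[(t_1/t)^\nu\big]\le4 .$$

The function $p\mapsto p\,(2/3)^{p/L}$ decreases for $p\ge20L$. Therefore

$$\mathbb E\big[\nu\,\mathbf 1_{\{\nu>k\}}\big]\le80L\,(2/3)^{20}<L/36 .$$

It follows that $\mathbb E[\nu\mid\nu\le k]\ge L/36$, and so $\mu_k\le t\,(1+72/L)\le\mu\,(1+1440/k)$. $\square$

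## 5. Examples and comparison

### 5.1 Sharpness of the constants

Consider one line supplying a nonzero demand $s$ with nonnegative real and imaginary parts. Let $\theta=|z||s|/v_1$, which runs through $(0,1)$ as the demand grows to its limit. From $v_0=v_1+2z\cdot s+|z|^2|s|^2/v_1$ we find

$$\mu=v_1(1-\theta)^2,\qquad \Lambda=\Lambda_\ell=\frac{2}{v_1(1-\theta^2)^2},\qquad \mu\Lambda=\frac2{(1+\theta)^2}.$$

The product $\mu\Lambda$ takes every value in $(1/2,2)$. Hence the upper bound in (9), the last row of the table and Proposition 9 are optimal. Since $B/\Lambda\to0$ as $\theta\to1$, the coefficient 2 in $2\Lambda+\gamma B$ is optimal in all three rows.

### 5.2 Comparison with the determinant

For one resistive line with an active demand, $\det\varphi'=\sqrt\mu$. Attach $n-1$ unloaded buses directly to the substation. This changes neither $\mu$ nor $\Lambda$. The index $\frac1n\ln\det\varphi'$ of Aolaritei et al. (2016), and its diagonal approximation, both become $\frac{\ln\mu}{2n}$. A reading of $-\varepsilon$ is thus compatible with the margin $e^{-2n\varepsilon}$ for every $n$.

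Removing the normalization does not help, since $n$ identical loaded lines at the substation give $\det\varphi'=\mu^{n/2}$. Neither value alone determines the margin within a factor independent of the network.

### 5.3 Role of the assumption

Theorem 7 fails if both (FF) and (UR) are dropped. Take the path $0$–$1$–$2$ with $z_1=\mathbf j$, $z_2=1$, $s_1=-3$ and $s_2=1$. With $y=v_2$,

$$v_1=\frac{(y+1)^2}{y},\qquad S_1=\frac1y-2,\qquad v_0=v_1+\frac{S_1^2}{v_1}.$$

Here $\det\varphi'=v_1v_2\,dv_0/dy$, and

$$\frac{dv_0}{dy}=\Big(1-\frac{S_1^2}{v_1^2}\Big)\Big(1-\frac1{y^2}\Big)-\frac{2S_1}{y^2v_1}>0\qquad(y\ge1).$$

The branch therefore continues regularly through $y=1$, where $v_1$ has a nondegenerate minimum. Rescale to $v_0=1$ and let $y\uparrow1$. Then $\Lambda_1\to+\infty$, while the margin stays bounded away from zero.

## 6. Conclusions

In a radial AC network with forward flows or a uniform R/X ratio, two derivatives of the bus voltage magnitudes determine the proportional loading margin within a universal factor. With forward flows, the number of derivatives needed for a given relative accuracy depends on that accuracy alone. The results suggest two uses.

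- In monitoring, three readings per bus and a maximum consensus give an interval that contains the margin, without a network model.
- In continuation power flow, the step $c/\Lambda(t)$ in $t$ never passes the loadability limit, and by (10) it removes at least a fraction $c/2$ of the remaining distance.

We have not shown that the constants $1/18$, $1/3$ and $1440$ are optimal. In particular, whether $c=1/2$ holds under (FF) alone is left open. Measurement noise, voltage-dependent loads and unbalanced phases are outside the present analysis.
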